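# Deep neural networks for time series with infinite memory: a sharp threshold for the value of training data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for neural networks fitted to a time series usually rest on fast mixing, which excludes autoregressions whose memory fades polynomially. We study non-linear autoregressions of infinite order without any mixing condition. Suppose that observations more than $k$ steps back move the regression function by about $k^{-\alpha}$, and that a predictor is trained on $n$ observations and reads $d$ lags. Let $\phi_n$ be the minimax rate for $n$ independent observations. We find a phase transition at $\alpha=1/2$. Above it, least squares over a class of ReLU networks satisfies the same oracle inequality as for independent data, up to logarithmic factors. On a class of regime-switching models, it attains the minimax prediction error $d^{-2\alpha}+\phi_n$. Below it, the minimax error is $d^{-2\alpha}+\phi_d$, even when $n$ is as large as $\exp(d^c)$, and it is attained without any training data. For stable AR($\infty$) models with a non-linear part and $\alpha>1/2$, the networks achieve the rate $\phi_n+n^{-(2\alpha+1)/(2\alpha+2)}$ with unbounded observations. All these rates hold up to logarithmic factors.

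## 1 Introduction

A neural network forecaster has two sources of information: the trajectory of length $n$ on which it was trained, and the window of $d$ recent observations that it reads when it makes a forecast. This paper determines what each is worth when the series is a non-linear autoregression of infinite order.

For independent observations, Schmidt-Hieber [1] showed that sparse ReLU networks estimate a composite regression function at the minimax rate $\phi_n$, up to logarithms. Ma and Safikhani [2] extended the upper bound to exponentially strongly mixing data. They also treated linear AR($\infty$) models whose coefficients satisfy $\sum_i(1+i)^\alpha|\vartheta_i|<\infty$, and obtained the rate $n^{-\alpha/(\alpha+1)}$. That result still assumes exponential mixing and bounded observations, and they proposed relaxing both.

These two assumptions exclude genuinely polynomial memory. Together they make the autocovariances decay geometrically. The spectral density is then positive and analytic, so the coefficients $\vartheta_i$ decay geometrically too. How the memory exponent $\alpha$ affects learning was therefore left open.

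Other results do not settle this question. Kurisu, Fukami and Koike [3] proved minimax optimality of networks for autoregressions of finite order under exponential $\beta$-mixing. When the mixing coefficients decay like $t^{-a}$, their estimation error $H/n$, with $H$ the entropy of the network class, deteriorates to $(H/n)^{a/(a+1)}$. Further results for networks appear in [4, 5, 6]. Rates as for independent data are known under polynomial mixing for sufficiently complex classes [7], and under a hypercontractivity condition on the class [8]. For chains with infinite memory there are oracle inequalities with slow rates [9], and with fast rates under uniform mixing [10]. There are also concentration bounds under summable memory or a contraction condition [11].

We show that the relevant quantity is $V=\sum_{k<n}v_k^2$, where $v_k$ bounds the influence of the lags beyond $k$. If $V=o(\log n)$, dependence costs at most a factor $n^{o(1)}$ (Theorem 1). If $V$ is a large multiple of $\log n$, the training sample can be useless to every estimator (Theorem 2). For a class of regime-switching autoregressions, this determines the minimax prediction error for every $\alpha>0$ (Theorem 3):

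$$
\mathcal R_\alpha(n,d)\approx
\begin{cases}
d^{-2\alpha}+\phi_n, & \alpha\ge 1/2,\\
d^{-2\alpha}+\phi_d, & \alpha<1/2.
\end{cases}
$$

At the threshold, the effective sample size drops from the length of the training sample to the length of the window. Theorem 4 treats AR($\infty$) models with $\alpha\ge1/2$. It needs neither mixing nor boundedness and improves the exponent in [2].

Square summability is a known boundary for a different question, the uniqueness of the stationary law of a finite-alphabet chain. Johansson and Öberg [12] proved that it suffices, and Berger, Hoffman and Sidoravicius [13] proved that the exponent is sharp; see also [14, 15]. From this literature we borrow the comparison of two pasts by a likelihood ratio, and the self-reinforcing majority of Bramson and Kalikow [16]. Lemma 2 follows the block martingale small-ball method [17]. Our predictor without training data combines exponential weights [18] with an average over window lengths, an idea found in [19, 20].

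Three ingredients are, to our knowledge, new. The first is a lower bound on conditional probabilities that loses only a constant factor on events of probability $1/n$. The second is a decomposition of the squared loss that pays for long windows with small amplitudes. The third is a lower bound that also covers predictors which learn from their own input window.

*Notation.* A past is a sequence $x=(x_1,x_2,\dots)$, with $x_1$ the most recent value. For $u\in\mathbb R^k$, $ux$ is the concatenation, and $\mathbf 0$ is the zero sequence. We put $\tau(y)=(y)_+-(y-1)_+\in[0,1]$, and $[y]_B$ is $y$ clipped to $[-B,B]$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $d$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

## 2 Setup

Section 2.1 describes the networks, and Section 2.2 the model and the risk.

### 2.1 Multi-layer neural networks with several time scales

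For $m\le n$, let $\mathcal N_m(L,s,B)$ consist of the functions

$$
x\longmapsto\Big[g\big([x_1]_{n^2},\,[x_1+x_2]_{n^2},\dots,[x_1+\dots+x_m]_{n^2}\big)\Big]_B .
$$

Here $g$ is a feed-forward ReLU network with at most $L$ layers and at most $n^2$ units per layer. It has at most $s$ non-zero weights and shifts, all bounded by $n^3$. Because the inputs are partial sums, a single lag or a moving sum costs two weights.

For $d=2^J\le n$ and $F\ge1$, we use the class

$$
\mathcal F_n(d,L,s,F)=\Big\{\sum_{j=0}^Jf_j:\ f_j\in\mathcal N_{2^j}\big(L,s,F2^{-j/2}\big)\Big\}.
$$

The essential restriction is that a subnetwork reading $m$ lags has output at most $F/\sqrt m$. It does not involve $\alpha$.

Each subnetwork is $n^{CL}$-Lipschitz in its parameters, uniformly in $x$. Choosing the positions of the non-zero parameters and rounding their values, as in [1, Lemma 5], gives a subset $\mathcal F^\circ$ of the class such that

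$$
\mathcal F^\circ\text{ is a }\tfrac1n\text{-net in the sup-norm},\qquad \log|\mathcal F^\circ|\lesssim sL\log^2n. \tag{1}
$$

### 2.2 Model

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary real process satisfying

$$
X_t=f_0(\mathbf X_t)+\epsilon_t,\qquad \mathbf X_t=(X_{t-1},X_{t-2},\dots), \tag{2}
$$

where $\epsilon_t$ is independent of $\mathbf X_t$. The errors are then i.i.d. Let $\mu$ be the law of $\mathbf X_0$. We write $\mu(h)=\int h\,d\mu$, $\|f\|_\mu^2=\mu(f^2)$ and $\|f\|_n^2=n^{-1}\sum_{t=1}^nf(\mathbf X_t)^2$.

The training sample is $X_{1-d},\dots,X_n$. A *$d$-lag estimator* $\widehat f$ is any measurable function of this sample and of $(x_1,\dots,x_d)$. As in [2], its prediction error is

$$
R(\widehat f,f_0)=\mathbb E\big(\widehat f(\mathbf X_0')-f_0(\mathbf X_0')\big)^2=\mathbb E\|\widehat f-f_0\|_\mu^2,
$$

where $(X_t')$ is an independent copy of the process.

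The short-range part of our examples belongs to the class $\mathcal G$ used in [1, 2]. Its members are compositions $g^{(q)}\circ\dots\circ g^{(0)}$ on $[0,1]^r$. The map $g^{(i)}$ has $r_i$ inputs and $r_{i+1}$ outputs, with $r_0=r$ and $r_{q+1}=1$. Each of its components depends on at most $t_i$ inputs and lies in a $\beta_i$-Hölder ball of radius $K$. Put

$$
\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1),\qquad
\phi_N=\max_iN^{-2\beta_i^*/(2\beta_i^*+t_i)},\qquad
\bar x=(\tau(x_1),\dots,\tau(x_r)).
$$

As in the lower bound of [1], we assume that $K$ is sufficiently large and that $t_i\le\min(r_0,\dots,r_i)$. We use three published facts, valid for all large $N$.

**(F1)** Every $g\in\mathcal G$ is within $C\sqrt{\phi_N}$ in the sup-norm of a ReLU network with $O(\log N)$ layers and $O(N\phi_N\log N)$ non-zero parameters bounded by one [1, proof of Theorem 1].

**(F2)** The product of two numbers in a fixed bounded interval is computed to accuracy $1/N$ by a ReLU network with $O(\log N)$ layers and $O(\log N)$ bounded parameters [21, Proposition 3].

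**(F3)** There is a finite set $\Theta_N\subset\mathcal G$ with $\log|\Theta_N|\ge c_1N\phi_N$. Its members satisfy $0\le h\le C_1\sqrt{\phi_N}$, and any two are at least $c_1\sqrt{\phi_N}$ apart in $L^2([0,1]^r)$. This is the construction in [1, proof of Theorem 3], with a non-negative kernel.

## 3 Main result

We give a general upper bound and a lower bound, and then apply them to time series models in Section 3.1. For an estimator with values in $\mathcal F=\mathcal F_n(d,L,s,F)$, the optimization error of [1, 2] is

$$
\Delta_n=\mathbb E\Big[\frac1n\sum_{t=1}^n\big(X_t-\widehat f(\mathbf X_t)\big)^2-\inf_{f\in\mathcal F}\frac1n\sum_{t=1}^n\big(X_t-f(\mathbf X_t)\big)^2\Big].
$$

**Assumption 1.** The errors have a positive $C^2$ density $p$. For some $\kappa\ge1$, $(\log p)''\ge-\kappa$ and $\mathbb Ee^{\theta\epsilon_t}\le e^{\kappa\theta^2/2}$ for all real $\theta$.

**Assumption 2.** There are numbers $v_k\ge0$, with $v_0\ge1$, and measurable functions $W_k\ge0$ such that, for all $k\ge0$ and $T\ge1$,

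$$
\sup_{u\in\mathbb R^k}|f_0(ux)-f_0(u\mathbf 0)|\le v_kW_k(x)\quad\mu\text{-a.e.},
\qquad
\mathbb E\exp\Big(\sum_{t=1}^TW_k(\mathbf X_t)^2\Big)\le e^T .
$$

Assumption 1 holds for Gaussian errors, and for the sum of a centred bounded variable and an independent Gaussian one. Assumption 2 says that the lags beyond $k$ have influence of order $v_k$. In our bounded examples $W_k\equiv1$; the functions $W_k$ admit unbounded regression functions, such as linear ones. No smoothness, contraction or mixing condition is imposed.

**Theorem 1.** *Consider model (2) under Assumptions 1 and 2. Let $n$ be sufficiently large, let $d\le n/4$ be a power of two, and let $\widehat f$ be any estimator with values in $\mathcal F=\mathcal F_n(d,L,s,F)$.*

*(i) If $v_k\le M(k+1)^{-\alpha}$ for some $\alpha\in(1/2,1)$, then, with $C$ depending only on $\alpha,M,\kappa$,*

$$
R(\widehat f,f_0)\le C\Big(\inf_{f\in\mathcal F}\|f-f_0\|_\mu^2+\Delta_n+\frac{F^2sL}{n}(\log n)^{2+\frac1{2\alpha-1}}\Big).
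$$

*(ii) In general, with $V=\sum_{k<n}v_k^2$ and $C$ depending only on $\kappa$,*

$$
R(\widehat f,f_0)\le e^{C(V+\sqrt{V\log n})}\Big(\inf_{f\in\mathcal F}\|f-f_0\|_\mu^2+\Delta_n+\frac{F^2sL}{n}\Big).
$$

Part (i) also applies to faster decay, by lowering $\alpha$. Up to logarithms, it is the oracle inequality for independent observations. The number of lags does not appear in the bound, although inputs fewer than $d$ steps apart overlap. By part (ii), dependence costs a factor $n^{o(1)}$ whenever $V=o(\log n)$. The next theorem shows what can happen when $V\asymp\log n$.

**Theorem 2.** *Let the errors be $N(0,1)$. There are positive constants $c_0,C_0,d_0$, depending only on $\mathcal G$, with the following property. Let $d_0\le d\le n$, and let an integer $m\le d$ and a number $v\in[\sqrt{\phi_d},1]$ satisfy*

$$
C_0\log n\le mv^2\le c_0\,d\phi_d .
$$

*Put $S(x)=x_1+\dots+x_m$. For $b\in\mathbb R$ and $h\in\mathcal G$ with $0\le h\le v/10$, define*

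$$
f_{h,b}(x)=v\,\tau\big(S(x)-b\big)+\tau\big(0.975\,mv-S(x)\big)\,h(\bar x). \tag{3}
$$

*Then (2) has a unique stationary law for each $f_{h,b}$, and every $d$-lag estimator satisfies*

$$
\sup_{h,b}R(\widehat f,f_{h,b})\ge c_0\phi_d .
$$

These models satisfy Assumption 2 with $W_k\equiv1$ and $V\le2+2mv^2$. The first term of (3) creates two long-lived regimes, and $h$ acts in only one of them. With probability at least $1/4$, the whole training sample lies in the other. A predictor must then learn $h$ from its own input window.

### 3.1 Time series model examples

The first example is a non-parametric autoregression whose regimes are set by moving sums over all time scales. For $M\ge1$ and $\alpha>0$, let $\mathcal H(\alpha)$ consist of the functions

$$
f_0(x)=\sum_{j\ge0}\tau\big(a_jS_j(x)+b_j\big)\,g_j(\bar x),
\qquad \sum_{j\ge0}2^{j\alpha}\|g_j\|_\infty\le M. \tag{4}
$$

Here $g_j\in\mathcal G$, $|a_j|\le1$, $b_j\in\mathbb R$, and $S_j$ is a sum of consecutive coordinates among $x_1,\dots,x_{2^j}$. All of these are unknown. The summability condition is the non-linear counterpart of Assumption 4 in [2].

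For $N(0,1)$ errors, let $\mathcal R_\alpha(n,d)=\inf_{\widehat f}\sup R(\widehat f,f_0)$. The infimum is over all $d$-lag estimators. The supremum is over all $f_0\in\mathcal H(\alpha)$ and all stationary solutions of (2).

**Theorem 3.** *Let $d$ be a sufficiently large power of two and let $n\ge4d$. The constants below depend only on $\alpha$, $M$ and $\mathcal G$.*

*(i) If $\alpha\ge1/2$, then*

$$
d^{-2\alpha}+\phi_n\ \lesssim\ \mathcal R_\alpha(n,d)\ \lesssim\ \ell_n\big(d^{-2\alpha}+\phi_n\big),
$$

*where $\ell_n=\log^Cn$ for $\alpha>1/2$ and $\ell_n=e^{C\sqrt{\log n}}$ for $\alpha=1/2$. The upper bound holds for every estimator in $\mathcal F_n(d,L,s,\log n)$ with $\Delta_n\le\phi_n$, for suitable $L\asymp\log n$ and $s\asymp n\phi_n\log n$.*

*(ii) If $\alpha<1/2$, there is $c>0$ such that, for all $n\le\exp(d^c)$,*

$$
d^{-2\alpha}+\phi_d\ \lesssim\ \mathcal R_\alpha(n,d)\ \lesssim\ d^{-2\alpha}+\phi_d\log^4d .
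$$

*The upper bound is attained by a predictor that ignores the training sample.*

The minimax exponent can therefore jump at the threshold. Take Lipschitz functions $g_j$ of one lag, so that $\phi_n=n^{-2/3}$, and take the window $d\asymp n^{1/(\alpha+1)}$ proposed in [2]. At $\alpha=1/2$ the minimax error is $n^{-2/3+o(1)}$. As $\alpha$ increases to $1/2$, its exponent tends to $4/9$.

The second example is a linear AR($\infty$) model with a composite function added:

$$
f_0(x)=g(\bar x)+\sum_{i\ge1}\vartheta_ix_i,\qquad g\in\mathcal G,\qquad\sum_{i\ge1}(1+i)^\alpha|\vartheta_i|\le M. \tag{5}
$$

**Theorem 4.** *Consider (2) and (5) under Assumption 1, with $\alpha\ge1/2$ and $\mathbb E|X_0|<\infty$. Suppose that $1-\sum_i\vartheta_iz^i$ has no zero in $|z|\le1$. Let $d\in(n/8,n/4]$ be a power of two. For suitable $L\asymp\log n$ and $s\asymp n\phi_n\log n+n^{1/(2\alpha+2)}$, and all large $n$, every estimator in $\mathcal F_n(d,L,s,\log n)$ satisfies*

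$$
R(\widehat f,f_0)\lesssim\ell_n\Big(\phi_n+n^{-\frac{2\alpha+1}{2\alpha+2}}+\Delta_n\Big),
$$

*with $\ell_n$ as in Theorem 3. The constants may depend on $\kappa$ and $(\vartheta_i)$. If $g=0$, the terms containing $\phi_n$ can be dropped from $s$ and from the bound.*

**Remark 1.** The exponent $(2\alpha+1)/(2\alpha+2)$ exceeds the exponent $\alpha/(\alpha+1)$ of [2]. The two settings are not nested, because bounded observations require bounded errors, which Assumption 1 excludes.

**Remark 2.** The term $\phi_d$ in Theorem 3(ii) is forced by autoregressions of finite order $m\asymp(\log n)^{1/(1-2\alpha)}$. Each of them is exponentially mixing. The obstruction is thus hidden in the constants of a mixing-based bound, and it does not come from multiple stationary laws.

## 4 Conclusion

For non-linear autoregressions, the decay of the memory can replace mixing conditions. When the memory is square summable, networks whose long-window components have small outputs learn essentially as they do from independent data. For any slower power decay, the minimax error on a new trajectory is governed by the window length, and training gains at most logarithmic factors.

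We have not optimized the logarithmic factors, and we do not know whether the factor $e^{C\sqrt{\log n}}$ is needed at $\alpha=1/2$. As in [1, 2], the optimization error $\Delta_n$ is not analyzed. Theorem 2 uses a non-linear mechanism and says nothing about purely linear models with $\alpha<1/2$.

## Appendix

## A Proofs in Section 3

### A.1 Useful lemmas and their proofs

Assumptions 1 and 2 are in force in Lemmas 1 and 2. Let $n\ge16$, and let $T$ be an integer with $\log n\le T\le n/4$. Define

$$
A_T=\sum_{k<2T}v_k,\qquad V_T=\sum_{k<2T}v_k^2,\qquad
\Gamma_T=\exp\Big(10\kappa V_T+7A_T\sqrt{\kappa\log n/T}\Big),
$$

$$
U(x)=\frac12\sum_{k<2T}\Big(\frac{v_k}{A_T}+\frac{v_k^2}{V_T}\Big)W_k(x)^2 .
$$

**Lemma 1.** *Let $h$ take values in $[0,1]$, depend only on $x_1,\dots,x_T$, and satisfy $\mu(h)\ge1/n$. For $\mu$-almost every $x$ with $U(x)\le4$,*

$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E[h(\mathbf X_t)\mid\mathbf X_0=x]\ge\frac{\mu(h)}{\Gamma_T}.
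$$

*Proof.* Throughout, $T\le t<2T$ and $0\le k<t$. Given $\mathbf X_0=x$, the vector $(X_0,\dots,X_{t-1})$ has the positive density

$$
q_t(y\mid x)=\prod_{k<t}p\big(y_k-f_0((y_{k-1},\dots,y_0)x)\big),
$$

and $h(\mathbf X_t)$ is a function of this vector. By stationarity, $q_t(\cdot\mid\mathbf X_{-t})$ is the conditional density of $(X_{-t},\dots,X_{-1})$ given $\mathbf X_{-t}$. A change of measure gives

$$
\mathbb E[h(\mathbf X_t)\mid\mathbf X_0=x]=\mathbb E[h(\mathbf X_0)\Lambda_t],\qquad
\Lambda_t=\prod_{k<t}\frac{p(\epsilon_{k-t}+\delta_{t,k})}{p(\epsilon_{k-t})},
$$

where $\delta_{t,k}=f_0(\mathbf X_{k-t})-f_0((X_{k-t-1},\dots,X_{-t})x)$. This is a function of $\mathbf X_{k-t}$. By Assumption 2,

$$
|\delta_{t,k}|\le v_kw_{t,k},\qquad w_{t,k}=W_k(\mathbf X_{-t})+W_k(x).
$$

Let $\mathbb Q$ have density $h(\mathbf X_0)/\mu(h)$ with respect to $\mathbb P$. By Jensen's inequality, the left side of the lemma is at least

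$$
\mu(h)\exp\Big(\mathbb E_{\mathbb Q}\frac1T\sum_t\log\Lambda_t\Big). \tag{6}
$$

The density of $\mathbb Q$ is at most $n$, so every integrable $Z$ satisfies

$$
\mathbb E_{\mathbb Q}Z\le\log\mathbb E_{\mathbb Q}e^Z\le\log n+\log\mathbb Ee^Z. \tag{7}
$$

In particular, $\mathbb E_{\mathbb Q}\sum_tW_k(\mathbf X_{-t})^2\le\log n+T\le2T$. Hence $T^{-1}\sum_t\mathbb E_{\mathbb Q}w_{t,k}^2\le4+2W_k(x)^2$. Since $U(x)\le4$,

$$
\frac1T\sum_{t,k}v_k\,\mathbb E_{\mathbb Q}w_{t,k}^2\le20A_T,\qquad
\frac1T\sum_{t,k}v_k^2\,\mathbb E_{\mathbb Q}w_{t,k}^2\le20V_T. \tag{8}
$$

Put $\eta_i=(\log p)'(\epsilon_i)$. Assumption 1 gives

$$
p(y+b)\ge p(y)\exp\big(b(\log p)'(y)-\kappa b^2/2\big).
$$

Integrating over $y$ shows that $\mathbb Ee^{b\eta_i}\le e^{\kappa b^2/2}$. The same inequality gives

$$
\frac1T\sum_t\log\Lambda_t\ge\sum_{i=1-2T}^{-1}a_i\eta_i-\frac{\kappa}{2T}\sum_{t,k}\delta_{t,k}^2,
\qquad a_i=\frac1T\sum_{k-t=i}\delta_{t,k}. \tag{9}
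$$

By (8), the subtracted term has $\mathbb Q$-mean at most $10\kappa V_T$.

Each $k$ occurs at most once in the sum defining $a_i$. The Cauchy–Schwarz inequality and (8) therefore yield

$$
a_i^2\le\frac{A_T}{T^2}\sum_{k-t=i}v_kw_{t,k}^2,\qquad
\mathbb E_{\mathbb Q}\sum_ia_i^2\le\frac{20A_T^2}{T}.
$$

Since $a_i$ is a function of $\mathbf X_i$, successive conditioning gives $\mathbb E\exp(-\theta\sum a_i\eta_i-\kappa\theta^2\sum a_i^2/2)\le1$ for $\theta>0$. By (7),

$$
-\mathbb E_{\mathbb Q}\sum_ia_i\eta_i\le\inf_{\theta>0}\Big(\frac{\log n}{\theta}+\frac{10\kappa\theta A_T^2}{T}\Big)\le7A_T\sqrt{\kappa\log n/T}.
$$

Substituting these bounds into (9) and (6) proves the lemma. ∎

**Lemma 2.** *Let $\mathcal A$ be a finite family of $[0,1]$-valued functions of $x_1,\dots,x_T$. Every random element $\widehat h$ of $\mathcal A$ satisfies*

$$
\mathbb E\mu(\widehat h)\le\frac{12\Gamma_T}{n}\Big(\mathbb E\sum_{t=1}^n\widehat h(\mathbf X_t)+2T\log|\mathcal A|\Big)+\frac2n .
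$$

*Proof.* Let $n'=\lfloor n/2\rfloor$. For $h\in\mathcal A$ and $1\le i\le n'$, put

$$
H_i=\frac1T\sum_{t=T}^{2T-1}h(\mathbf X_{i+t}),\qquad D_i=\tfrac12\mathbb E[H_i\mid\mathbf X_i]-H_i .
$$

Then $\sum_iH_i\le\sum_{t=1}^nh(\mathbf X_t)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{D_i}\mid\mathbf X_i]\le1$.

The variable $D_i$ is a function of $\mathbf X_{i+2T}$. Hence $\mathbb E\exp(\sum D_i)\le1$ when the sum runs over one residue class modulo $2T$. By convexity, $\mathbb E\exp(\sum_{i\le n'}D_i/(2T))\le1$, and therefore

$$
\mathbb E\max_{h\in\mathcal A}\sum_{i\le n'}D_i\le2T\log|\mathcal A|. \tag{10}
$$

The function $U$ is a convex combination of the $W_k^2$, so $\mathbb E\exp(\sum_{i\le n'}U(\mathbf X_i))\le e^{n'}$. Outside an event of probability at most $e^{-n'}\le1/n$, we thus have $\sum_iU(\mathbf X_i)\le2n'$. Then at least $n'/2\ge n/6$ indices satisfy $U(\mathbf X_i)\le4$, and Lemma 1 gives

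$$
\frac12\sum_i\mathbb E[H_i\mid\mathbf X_i]\ge\frac{n\,\mu(h)}{12\Gamma_T}\qquad\text{for all }h\in\mathcal A\text{ with }\mu(h)\ge1/n .
$$

Combine this with (10). The exceptional event and the case $\mu(\widehat h)<1/n$ each contribute at most $1/n$. ∎

**Lemma 3.** *Let $f_0\in\mathcal H(\alpha)$, with $\alpha>0$ and $N(0,1)$ errors. Let $N$ be large and let $D\in[2r,N]$ be a power of two. Suppose that $L\ge C\log N$, $s\ge CN\phi_N\log N$ and $M\sqrt{2r}\,D^{(1/2-\alpha)_+}\le F\le N$. Then*

$$
\inf_{f\in\mathcal F_N(D,L,s,F)}\|f-f_0\|_\mu^2\lesssim D^{-2\alpha}+\phi_N\log^2N .
$$

*Proof.* The terms of (4) with $2^j>D$ sum to at most $MD^{-\alpha}$ in absolute value. Let $j_0$ be the least integer with $2^{j_0}\ge r$. Assign the terms $j\le j_0$ to subnetwork $j_0$, and each remaining term with $2^j\le D$ to subnetwork $j$. By the condition on $F$, each target lies within the output range of its subnetwork. Clipping the output thus cannot increase the error.

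If $\max_{i\le D}|x_i|\le N$, no input is clipped. On this set we may take $|b_j|\le N^2+1$, and both $\tau(a_jS_j+b_j)$ and $\bar x$ are computed exactly with $O(1)$ parameters. By (F1) and (F2), each of the $O(\log N)$ terms is then approximated to within $C\sqrt{\phi_N}$.

Since $|X_t|\le M+|\epsilon_t|$, the complement of this set has measure at most $2Ne^{-(N-M)^2/2}$. The error there is at most $4F+M$, so its contribution is negligible. ∎

### A.2 Proof of Theorem 1

Fix $f^*\in\mathcal F$. Let $f^\circ\in\mathcal F^\circ$ be within $1/n$ of $\widehat f$, and put $H=1+\log|\mathcal F^\circ|$.

*(I) The error on the sample.* The definition of $\Delta_n$ gives

$$
\mathbb E\|\widehat f-f_0\|_n^2\le\|f^*-f_0\|_\mu^2+\Delta_n+\frac2n\mathbb E\sum_{t=1}^n\epsilon_t(\widehat f-f_0)(\mathbf X_t).
$$

For fixed $f$, put $e_t=(f-f_0)(\mathbf X_t)$. Successive conditioning gives $\mathbb E\exp(\theta\sum\epsilon_te_t-\kappa\theta^2\sum e_t^2/2)\le1$. Taking $\theta=1/(4\kappa)$ and a maximum over $\mathcal F^\circ$, we get

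$$
\frac2n\mathbb E\sum_t\epsilon_t(f^\circ-f_0)(\mathbf X_t)\le\frac14\mathbb E\|f^\circ-f_0\|_n^2+\frac{8\kappa H}{n}.
$$

Since $\|f^\circ-\widehat f\|_\infty\le1/n$, the function $g=f^\circ-f^*$ satisfies

$$
\mathbb E\|g\|_n^2\lesssim\|f^*-f_0\|_\mu^2+\Delta_n+H/n. \tag{11}
$$

*(II) A decomposition of $g^2$.* Fix representations of $f^*$ and of the members of $\mathcal F^\circ$ as sums of subnetworks. Put

$$
g_{\le j}=\sum_{i\le j}(f_i^\circ-f_i^*),\qquad \gamma_j=5F2^{-j/2}.
$$

Summing a geometric series gives $|g-g_{\le j}|\le\gamma_j$ and $|g|\le\gamma_{-1}$. Define

$$
\psi_j=\min\{(|g_{\le j}|-2\gamma_j)_+,\,9\gamma_j\}\quad(0\le j<J),\qquad
\psi_J=\min\{|g|,\,9\gamma_J\}.
$$

The function $\psi_j$ depends only on the first $2^j$ coordinates. We claim that, pointwise,

$$
g^2/4\le\sum_{j=0}^J\psi_j^2\le163\,g^2. \tag{12}
$$

For the lower bound, let $j\in\{0,\dots,J-1\}$ be the least index with $|g|>6\gamma_j$. Then $|g|\le6\gamma_{j-1}\le9\gamma_j$ and $|g_{\le j}|-2\gamma_j\ge|g|-3\gamma_j\ge|g|/2$. Hence $\psi_j\ge|g|/2$. If there is no such index, then $|g|\le9\gamma_J$ and $\psi_J=|g|$.

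For the upper bound, $\psi_j>0$ with $j<J$ forces $\gamma_j<|g|$. Therefore $\sum_{j<J}\psi_j^2\le81\sum_{\gamma_j<|g|}\gamma_j^2\le162g^2$, and $\psi_J^2\le g^2$.

*(III) The prediction error.* Let $T_*=\lceil(\log n)^{1/(2\alpha-1)}\rceil$ in case (i), and $T_*=\lceil\log n\rceil$ in case (ii). Put $T_j=\max(2^j,T_*)$ and $\Gamma=\max_j\Gamma_{T_j}$. For large $n$ we have $\log n\le T_j\le n/4$.

Apply Lemma 2 with $T=T_j$ to $\psi_j^2/(81\gamma_j^2)$, which ranges over at most $|\mathcal F^\circ|$ functions. Summing over $j$ and using (12) gives

$$
\mathbb E\|g\|_\mu^2\lesssim\Gamma\Big(\mathbb E\|g\|_n^2+\frac Hn\sum_{j=0}^J\gamma_j^2T_j\Big)
\lesssim\Gamma\Big(\mathbb E\|g\|_n^2+\frac{F^2T_*H}{n}\Big). \tag{13}
$$

The last step uses $\gamma_j^22^j=25F^2$ and $J\lesssim T_*$.

In case (i), $V_T\lesssim1$ and $A_T^2/T\lesssim T^{1-2\alpha}\le1/\log n$ for $T\ge T_*$. Hence $\Gamma\lesssim1$.

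In case (ii), $V_T\le V$ and $A_T^2\le2TV$, so $\Gamma\le e^{C(V+\sqrt{V\log n})}$. Since $V\ge1$, powers of $\log n$ can be absorbed in this factor.

Both statements now follow from (1), (11), (13) and $\|\widehat f-f_0\|_\mu\le1/n+\|g\|_\mu+\|f^*-f_0\|_\mu$. ∎

### A.3 Proof of Theorem 2

Put $B=mv$ and $\zeta=mv^2$, so that $m\ge B\ge\zeta\ge C_0\log n$. We take $C_0$ and $d_0$ large. Then $m\ge r$, the number $B$ is large compared with $r$, and $ne^{-\zeta/20000}$ is as small as we wish.

Let $f=f_{h,b}$. It takes values in $[0,1.1v]$ and depends on $m$ lags, so $(X_{t-1},\dots,X_{t-m})$ is a Markov chain. Its $m$-step density is at least $\prod_i\min_{0\le a\le1.1}p(y_i-a)$, uniformly in the starting point and in $b$. By Doeblin's theorem there is a unique stationary law. The $m$-step kernel is continuous in $b$ in total variation, uniformly in the starting point. The uniform minorization transfers this continuity to the stationary law of any finite stretch of the process.

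Write $S_t=S(\mathbf X_t)$ and $Z_t=\epsilon_{t-1}+\dots+\epsilon_{t-m}$. Then

$$
S_t=\sum_{i=t-m}^{t-1}f(\mathbf X_i)+Z_t,\qquad \mathbb P(Z_t\ge yB)\le e^{-y^2\zeta/2}\quad(y>0).
$$

Define the upper and lower regimes by

$$
G_t=\{S_i\ge b+1\text{ for }t-m\le i<t\},\qquad D_t=\{S_i\le b\text{ for }t-m\le i<t\}.
$$

From (3),

$$
Z_t\le S_t\le1.1B+Z_t,\qquad S_t\ge B+Z_t\ \text{ on }G_t,\qquad S_t\le0.1B+Z_t\ \text{ on }D_t. \tag{14}
$$

*(I) Balancing the regimes.* We show that for every $h$ there is $b_h\in[0.1B,0.9B]$ with $\mathbb P(G_0)=1/2$.

Let $b=0.1B$. Call the block of errors $\epsilon_{t-2m},\dots,\epsilon_{t-1}$ favourable if $Z_i\ge0.2B$ for $t-m\le i<t$. By (14), a favourable block implies $G_t$, and $G_t\cap\{Z_t\ge-B/2\}\subset G_{t+1}$.

Let $\bar\epsilon$ be the mean of the block. The variables $Z_i-m\bar\epsilon$ are independent of $\bar\epsilon$ and have variance at most $m$. A block is therefore favourable with probability at least

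$$
\mathbb P(\bar\epsilon\ge0.3v)\big(1-me^{-\zeta/200}\big)\ge e^{-\zeta/10},
$$

because $\log\mathbb P(\bar\epsilon\ge0.3v)\sim-0.09\zeta$ as $\zeta\to\infty$. Consider the $k=\lceil3e^{\zeta/10}\rceil$ disjoint blocks that precede time $0$. They are independent, so

$$
\mathbb P(G_0^c)\le e^{-3}+2mk\,e^{-\zeta/8}\le1/4 .
$$

Now let $b=0.9B$. By (14), $D_t$ holds if $Z_i\le-0.2B$ for $t-m\le i<t$, and $D_t\cap\{Z_t\le B/2\}\subset D_{t+1}$. The same calculation gives $\mathbb P(D_0)\ge3/4$, so $\mathbb P(G_0)\le1/4$.

The event $G_0$ involves $2m$ coordinates, whose law has a density and is continuous in $b$. Hence $\mathbb P(G_0)$ is continuous in $b$, and $b_h$ exists. From now on $b=b_h$, and we write $f_h=f_{h,b_h}$.

*(II) The training sample misses $h$.* Let

$$
\Omega=G_{1-d}\cap\{Z_t\ge-B/40\text{ for }1-d\le t\le n\}.
$$

Then $\mathbb P(\Omega)\ge1/2-2ne^{-\zeta/3200}\ge1/4$. On $\Omega$, induction with (14) shows that $G_t$ holds and $S_t\ge0.975B$ for $1-d\le t\le n$. Thus $f_h(\mathbf X_t)=v$ at all these times. On $\Omega$, the training sample therefore equals

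$$
\widetilde X=(v+\epsilon_t)_{1-d\le t\le n},
$$

whose law does not depend on $h$.

*(III) A new trajectory meets $h$.* Let $S_t^-$ and $Z_t^-$ be the sums $S_t$ and $Z_t$ without their $r$ most recent terms. Put $O_t=\{S_t^-\le0.96B\}$. We claim that

$$
\mathbb P(O_0)\ge1/400. \tag{15}
$$

With probability at least $1/2-8me^{-\zeta/20000}\ge1/4$, the event $G_0$ fails and $|Z_t|,|Z_t^-|\le0.01B$ for $-m\le t<m$. In that case $S_i<0.9B+1$ for some $i\in[-m,-1]$. Since $0\le f_h\le1.1v$, every $t\in[i,i+m/50]$ satisfies

$$
S_t^-\le(S_i-Z_i)+1.1v(t-i)+Z_t^-\le0.942B+1\le0.96B .
$$

By stationarity, $2m\,\mathbb P(O_0)=\mathbb E\sum_{t=-m}^{m-1}\mathbf 1_{O_t}\ge m/200$. This proves (15).

*(IV) The information in the window.* Let $N=C_2d$, with $C_2$ a large constant, and put $\rho=c_1\sqrt{\phi_N}/4$. The members of $\Theta_N$ in (F3) then satisfy $0\le h\le\sqrt{\phi_d}/10\le v/10$.

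Divide $[0,B]$ into at most $d^2$ intervals of length at most $\rho$. One of them contains $b_h$ for all $h$ in a set $\Theta\subset\Theta_N$ with

$$
\log|\Theta|\ge c_1N\phi_N-2\log d\ge c_1N\phi_N/2 .
$$

Fix $b_*$ in this interval and put $f_*(x)=v\tau(S(x)-b_*)$. For $h\in\Theta$ we have $\|f_h-f_*\|_\infty\le(C_1+c_1)\sqrt{\phi_N}$.

Draw $h$ uniformly from $\Theta$. Given $h$, generate the training process and its independent copy $X'$. Let $Y=(X'_{-r-1},\dots,X'_{-d})$ be the input window without its $r$ newest entries.

Compare the law of $Y$ given $h$ with a reference law. Under the reference law, the oldest $\min(m,d-r)$ coordinates are i.i.d. $N(0,1)$, and the later ones follow the autoregression $f_*$. The chain rule and convexity of the Kullback–Leibler divergence bound the mutual information by

$$
I(h;Y)\le\tfrac12m(1.1v)^2+\tfrac12d(C_1+c_1)^2\phi_N\le\Big(c_0+\frac{(C_1+c_1)^2}{C_2}\Big)N\phi_N .
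$$

The vector $\widetilde X$ is independent of $(h,Y)$. Choose $c_0$ small, and $C_2$ and $d_0$ large. By Fano's inequality, every function $\widehat h$ of $(\widetilde X,Y)$ satisfies

$$
\mathbb P(\widehat h=h)\le\frac{I(h;Y)+\log2}{\log|\Theta|}\le\frac1{3200}. \tag{16}
$$

*(V) From testing to prediction.* Let $\widetilde f$ be the estimator computed from $\widetilde X$. Let $\widehat h\in\Theta$ be closest in $L^2([0,1]^r)$ to the function $u\mapsto(\widetilde f-f_*)(u,Y)$. Let $O'$ be the event $O_0$ for the copy $X'$; it is determined by $Y$. Given $h$, the events $\Omega$ and $O'$ are independent. By (II), (15) and (16),

$$
\mathbb P\big(\Omega\cap O'\cap\{\widehat h\ne h\}\big)\ge\frac1{1600}-\frac1{3200}=\frac1{3200}.
$$

On this event, $\widehat f=\widetilde f$. Since $\Theta$ is $4\rho$-separated, $(\widehat f-f_*)(\cdot,Y)$ is at distance at least $2\rho$ from $h$. For $u\in[0,1]^r$ we have $S(u,Y)\le0.96B+r\le0.975B-1$. The factor multiplying $h$ in (3) is then one, so $|(f_h-f_*)(u,Y)-h(u)|\le\rho$. Consequently

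$$
\int_{[0,1]^r}(\widehat f-f_h)^2(u,Y)\,du\ge\rho^2 .
$$

Since $f_h$ is bounded by $1.1$, the conditional density of $(X'_{-1},\dots,X'_{-r})$, given $h$, $Y$ and the training process, is at least a constant $c>0$ on $[0,1]^r$. The prediction error averaged over $\Theta$ is therefore at least $c\rho^2/3200\gtrsim\phi_d$. Decreasing $c_0$ completes the proof. ∎

### A.4 Proof of Theorem 3

*(I) Upper bound for $\alpha\ge1/2$.* Assumption 2 holds with $W_k\equiv1$ and

$$
v_k=2M\mathbf 1\{k<r\}+\sum_{2^j>k}\|g_j\|_\infty\lesssim(k+1)^{-\alpha}.
$$

The triangle inequality in $\ell^2$ gives $\sqrt V\le2M\sqrt r+\sum_j2^{j/2}\|g_j\|_\infty\lesssim1$. Apply Lemma 3 with $N=n$ and $D=d$. Then use Theorem 1(i) with exponent $\min(\alpha,3/4)$ if $\alpha>1/2$, and Theorem 1(ii) if $\alpha=1/2$.

*(II) Upper bound without training data.* Put $D=d/2$. Apply Lemma 3 and (1) to $\mathcal F_d(D,L,s,d)$, and clip the members of the net to $[-M,M]$. This gives a family $\mathcal A$ of functions of $D$ lags, not depending on $f_0$, such that

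$$
\log|\mathcal A|\lesssim d\phi_d\log^4d,\qquad
\min_{f\in\mathcal A}\|f-f_0\|_\mu^2\lesssim d^{-2\alpha}+\phi_d\log^2d. \tag{17}
$$

Let $\theta=1/(72M^2)$. For $0\le i<D$, let $\widetilde f_i(\mathbf X_t)$ be the average of $f(\mathbf X_t)$ over $f\in\mathcal A$ with weights

$$
w_f\propto\exp\Big(-\theta\sum_{l=1}^i\big(X_{t-l}-f(\mathbf X_{t-l})\big)^2\Big).
$$

Each $\widetilde f_i$ is a fixed function of $d$ lags. Our predictor is $\widetilde f=D^{-1}\sum_{i<D}\widetilde f_i$.

Put $e_{f,t}=(f-f_0)(\mathbf X_t)$ and

$$
\Phi_i=\log\Big[\frac1{|\mathcal A|}\sum_{f\in\mathcal A}\exp\Big(-\theta\sum_{t=1}^i\big(e_{f,t}^2-2\epsilon_te_{f,t}\big)\Big)\Big].
$$

At time $t=i+1$, let $\bar e=\sum_fw_fe_{f,t}=(\widetilde f_i-f_0)(\mathbf X_t)$ and $y_f=e_{f,t}-\bar e$. Then $|\bar e|\le2M$, $|y_f|\le2M$ and $\sum_fw_fy_f=0$. We have

$$
\Phi_{i+1}-\Phi_i=2\theta\epsilon_t\bar e+\log\sum_fw_f\exp\big(-\theta e_{f,t}^2+2\theta\epsilon_ty_f\big).
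$$

Jensen's inequality gives

$$
\mathbb E[\Phi_{i+1}-\Phi_i\mid\mathbf X_t]\le-\theta\bar e^{\,2}+\log\sum_fw_fe^{z_f},
\qquad z_f=-2\theta\bar ey_f-\theta(1-2\theta)y_f^2 .
$$

Here $|z_f|\le6M\theta|y_f|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\sum_fw_fe^{z_f}\le1-\big(\theta/2-36M^2\theta^2\big)\sum_fw_fy_f^2=1 .
$$

Summing over $i$ gives $\mathbb E\Phi_D\le-\theta\sum_{i<D}\|\widetilde f_i-f_0\|_\mu^2$. On the other hand, every $f\in\mathcal A$ satisfies $\mathbb E\Phi_D\ge-\log|\mathcal A|-\theta D\|f-f_0\|_\mu^2$. By convexity,

$$
\|\widetilde f-f_0\|_\mu^2\le\min_{f\in\mathcal A}\|f-f_0\|_\mu^2+\frac{\log|\mathcal A|}{\theta D}.
$$

With (17), this is the upper bound in (ii).

*(III) The lower bound $d^{-2\alpha}$.* Take $f_0(x)=(2d)^{-\alpha}\tau(x_{2d})$, which lies in $\mathcal H(\alpha)$. Its stationary solution consists of $2d$ independent interlaced Markov chains. Thus $X_{-2d}$ is independent of $X_{-1},\dots,X_{-d}$. Every $d$-lag estimator has error at least $(2d)^{-2\alpha}\operatorname{Var}\tau(X_0)$. The variance is bounded below, because $\tau(X_0)$ takes each of the values $0$ and $1$ with probability at least $\mathbb P(\epsilon_0\ge1)$.

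*(IV) The lower bound $\phi_n$.* Let $N=C_2n$, and draw $h$ uniformly from $\Theta_N$. The function $f_h(x)=h(\bar x)$ lies in $\mathcal H(\alpha)$. Define $Y$ as in Section A.3. The training sample and $Y$ have at most $2n$ coordinates in total. Comparison with i.i.d. $N(0,1)$ variables bounds their information about $h$ by $C_1^2n\phi_N$.

Let $\widehat h\in\Theta_N$ be closest to $\widehat f(\cdot,Y)$ in $L^2([0,1]^r)$. For large $C_2$, Fano's inequality gives $\mathbb P(\widehat h\ne h)\ge1/2$. On this event, $\widehat f(\cdot,Y)$ is at distance at least $c_1\sqrt{\phi_N}/2$ from $h$. The density bound at the end of Section A.3 then gives an average error of at least $c\phi_n$.

*(V) The lower bound $\phi_d$ for $\alpha<1/2$.* Let $m$ be the least power of two with $m^{1-2\alpha}\ge4C_0\log n$, and put $v=m^{-\alpha}/2$. Then

$$
C_0\log n\le mv^2\le2C_0\log n,\qquad m\asymp(\log n)^{1/(1-2\alpha)}.
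$$

Both $d\phi_d$ and $1/\phi_d$ are positive powers of $d$. If $\log n\le d^c$ with $c$ small, all conditions of Theorem 2 therefore hold for large $d$.

Place the two terms of (3) at the indices with $2^j=m$ and $2^j=2m$ in (4). Since $m^\alpha v+(2m)^\alpha v/10\le1\le M$, every $f_{h,b}$ lies in $\mathcal H(\alpha)$. Theorem 2 gives $\mathcal R_\alpha(n,d)\gtrsim\phi_d$. ∎

### A.5 Proof of Theorem 4

*(I) Assumption 2.* By Wiener's lemma, $(1-\sum_i\vartheta_iz^i)^{-1}=\sum_{l\ge0}\chi_lz^l$ with $\sum_l|\chi_l|<\infty$. Since $\mathbb E|X_0|<\infty$, we may invert the filter:

$$
X_t=\sum_{l\ge0}\chi_l\big(g(\bar{\mathbf X}_{t-l})+\epsilon_{t-l}\big).
$$

In particular, $X_t$ is sub-Gaussian. Put $\omega_k=\mathbf 1\{k<r\}+\sum_{i>k}|\vartheta_i|$. For $u\in\mathbb R^k$,

$$
|f_0(u\mathbf X_t)-f_0(u\mathbf 0)|\le2K\mathbf 1\{k<r\}+\sum_{l\ge1}|\vartheta_{k+l}||X_{t-l}|
\le C\omega_k\Big(1+\sum_{l\ge1}c_{k,l}|\epsilon_{t-l}|\Big),
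$$

for some $c_{k,l}\ge0$ with $\sum_lc_{k,l}\le1$.

Choose $\gamma\in(0,1/2]$ with $\mathbb Ee^{\gamma\epsilon_0^2}\le e^{1/2}$. Let $W_k(\mathbf X_t)$ be $\sqrt{\gamma/2}$ times the last bracket. By the Cauchy–Schwarz inequality,

$$
\sum_{t=1}^TW_k(\mathbf X_t)^2\le\gamma T+\gamma\sum_i\pi_i\epsilon_i^2
$$

for some $\pi_i\in[0,1]$ with $\sum_i\pi_i\le T$. Independence and Jensen's inequality bound the exponential moment of the right side by $e^{\gamma T}\prod_i(\mathbb Ee^{\gamma\epsilon_0^2})^{\pi_i}\le e^T$.

Assumption 2 thus holds with $v_k=C\omega_k\lesssim(k+1)^{-\alpha}$. Moreover, $\sqrt V\lesssim1+\sum_i\sqrt i\,|\vartheta_i|\lesssim1$.

*(II) Approximation.* Let $k=\lceil n^{1/(2\alpha+2)}\rceil$. Split the linear part into blocks of lags $2^{j-1}<i\le2^j$. The coefficients of block $j$ have $\ell^1$-norm $m_j\lesssim2^{-j\alpha}$. Keep the blocks with $2^j\le k$.

For $k<2^j\le d$ we use Maurey's sampling argument. Draw $k$ lags from the block independently, with probabilities $|\vartheta_i|/m_j$, and average the forms $m_j\operatorname{sign}(\vartheta_i)x_i$. The expected squared error in $L^2(\mu)$ is at most $m_j^2\,\mathbb EX_0^2/k$, so some realization achieves this bound. Discard the blocks beyond $d$. The total error in $L^2(\mu)$ is at most

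$$
C\big(k^{-\alpha-1/2}+d^{-\alpha}\big)\lesssim n^{-(2\alpha+1)/(4\alpha+4)} .
$$

Subnetwork $j$ computes the resulting form for block $j$ with $O(k)$ parameters. Add the network (F1) for $g$ to the first subnetwork that reads at least $r$ lags. The function assigned to subnetwork $j$ has sub-Gaussian norm $O(2^{-j/2})$ under $\mu$. Clipping it at $2^{-j/2}\log n$, and clipping the inputs at $n^2$, changes it by $O(1/n)$ in $L^2(\mu)$. Hence

$$
\inf_{f\in\mathcal F}\|f-f_0\|_\mu^2\lesssim\phi_n+n^{-(2\alpha+1)/(2\alpha+2)}.
$$

Since $s/n\lesssim\phi_n\log n+n^{-(2\alpha+1)/(2\alpha+2)}$, Theorem 1 gives the result. When $g=0$, the network (F1) is omitted. ∎
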